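\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{\texttt{FastSKETCH}: Linear Sketching Accelerates\\ Federated Convex Optimization in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

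\begin{document}
\maketitle

\begin{abstract}
Linear sketches shorten the messages of Federated Learning, but in the usual worst-case bounds the number of rounds grows by the compression ratio, and nothing is saved. We show that sketching gives real savings outside Euclidean geometry. For a convex objective that is smooth in an \emph{arbitrary} norm on an \emph{arbitrary} convex body in $\R^d$, our algorithm \texttt{FastSKETCH} reaches accuracy $\epsilon$ in $\tO(1/\epsilon+d/(m\sqrt\epsilon))$ rounds, with $m$ numbers per round in each direction. Thus $\tO(d/\sqrt\epsilon)$ numbers suffice in every norm, whereas first-order methods that send full gradients need $\widetilde\Omega(d/\epsilon)$ on the cube. The same number of function values suffices. For $\ell_q$ norms with $q\ge2$ in high dimension, we obtain the optimal number of rounds for every sketch size, up to logarithms. The main tool is an unbiased multilevel sketch adapted to the feasible set. The method allows heterogeneous data and stochastic gradients, and with enough devices it is differentially private at no extra communication.
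\end{abstract}

\section{Introduction}
In Federated Learning, devices train a common model through a server and keep their data local~\cite{mcmahan}. Three difficulties recur: \emph{communication}, \emph{data heterogeneity} and \emph{privacy}. Linear sketches are attractive here because they can be averaged without being decoded. The downlink is then as short as the uplink, and the server needs to see only sums.

Haddadpour, Karimi, Li and Li~\cite{fedsketch} built \texttt{FedSKETCH} and \texttt{FedSKETCHGATE} on this observation. Their compressor \texttt{HEAPRIX} recovers the heavy part of a vector nonlinearly and adds an unbiased sketch of the residual. For heterogeneous convex problems and sketch size $m$, they obtain $\tO(d/(m\epsilon))$ rounds. The total, $\tO(d/\epsilon)$ numbers per device, does not depend on $m$. In Euclidean geometry the absence of a gain is unavoidable: uncompressed accelerated gradient descent sends $O(d/\sqrt\epsilon)$ numbers, and in high dimension no method using linear measurements of the gradient does better~\cite{dorn}.

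Many objectives, however, are naturally smooth in another norm, such as $\ell_\infty$ or the spectral norm. In these norms acceleration is impossible in high dimension, and $\widetilde\Omega(1/\epsilon)$ gradients are needed~\cite{gn,dg}. That barrier counts gradients. We show that it disappears when one counts the numbers that are communicated.

Our contributions, stated here for unit smoothness and diameter, are the following.
\begin{itemize}
\item We construct \texttt{ML-HEAPRIX}, an unbiased linear sketch of expected size $O(m\log d)$. Its error, measured by the log-Laplace transform of a log-concave distribution on the feasible set, is $\tO(\|g\|_*^2/m)$, with no factor $d$ (Theorem~\ref{thm:sketch}).
\item We give an algorithm, \texttt{FastSKETCH}, that takes $\tO(1/\epsilon+d/(m\sqrt\epsilon))$ rounds in every norm (Theorem~\ref{thm:main}). A compression ratio of $1/\sqrt\epsilon$ therefore preserves the Frank--Wolfe round complexity up to logarithms.
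\item We deduce that $\tO(d/\sqrt\epsilon)$ bits per device suffice in every norm, and so do $\tO(d/\sqrt\epsilon)$ function values (Corollary~\ref{cor:total}). The best previous bound we know in this generality is $\tO(\min\{d/\epsilon,d^2\})$. At $\epsilon=1/d$ the improvement is from $d^2$ to $d^{3/2}$.
\item Combining our upper bound with known lower bounds, we show that the round complexity on high-dimensional $\ell_q$ balls, $2\le q\le\infty$, is $\widetilde\Theta(\epsilon^{-q/(q+2)}+d/(m\sqrt\epsilon))$ for every $m$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}
\noindent\textbf{Sketching and Compression:} Count Sketch was applied to distributed training in~\cite{ivkin,fetchsgd,diffsketch}. \texttt{HEAPRIX} is an instance of the induced compressor of~\cite{horvath}. We iterate that construction and truncate it at a random depth. Random truncation is a standard debiasing device~\cite{rhee}, applied to gradient compression in~\cite{zukerman}. Variance bounds in terms of $\|g\|_1$ are known for nonlinear sparsifiers~\cite{wangni}, and quantizers for nonsmooth $\ell_q$ problems are studied in~\cite{mayekar}.

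\vspace{0.1in}\noindent\textbf{Acceleration in General Norms:} The Frank--Wolfe method needs $O(1/\epsilon)$ gradients in any norm~\cite{jaggi}. For $\ell_q$ with $q\ge2$, the rate $\epsilon^{-q/(q+2)}$ of~\cite{nn} is nearly optimal~\cite{gn,dg}. Our outer loop follows the accelerated variance reduction methods Katyusha and Varag~\cite{katyusha,varag}.

\vspace{0.1in}\noindent\textbf{Convex Geometry:} We use the entropic barrier~\cite{be}, the Gaussian comparison theorem of Eldan--Lehec and Bizeul--Klartag~\cite{el,bk}, and the slicing theorem~\cite{kl}. Brazitikos~\cite[Theorem 7.1]{braz} recently proved a sharper form, for centroid bodies, of the covering estimate in our Lemma~\ref{lem:cover}. We include a direct proof of the form we need.

\vspace{0.1in}
Section~\ref{sec:problem} fixes the model. Sections~\ref{sec:sketch} and~\ref{sec:alg} present the compressor and the algorithm, and Section~\ref{sec:conv} states the guarantees. All proofs are in the appendix.

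\vspace{0.1in}\noindent\textbf{Notation:} $R$ is the number of rounds and $\|\cdot\|_*$ is the dual norm. The Bregman divergence of $\phi$ is $V_\phi(y,x)=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}$. The vector $Z$ is standard Gaussian. The positive universal constants $C,c_0$ may change from line to line. The notation $\tO$ hides powers of $\log(dG/\epsilon)$, with $G$ as in Assumption~\ref{as:smooth}, and of $\log\kappa$ when a condition number $\kappa$ appears.

\section{Problem Setting}\label{sec:problem}
Fix a norm $\|\cdot\|$ on $\R^d$, $d\ge2$, and a convex body $K$ of diameter at most $1$ in that norm. For diameter $D$, replace $L$, $G$, $\varsigma$ below by $LD^2$, $GD$, $\varsigma D$. There are $p$ devices, and the problem is
\[
f^*=\min_{x\in K}f(x),\qquad f=\frac1p\sum_{j=1}^pF_j,\qquad F_j(x)=\E_{\xi\sim\mathcal D_j}f_j(x,\xi).
\]
No relation between the distributions $\mathcal D_j$ is assumed.

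The devices share a random seed. In one \emph{round}, device $j$ sends at most $m$ numbers of the form $\ip a{g^{(j)}}$. Here $1\le m\le d$, the vector $g^{(j)}$ is a local gradient or a difference of two, and the directions $a$ are common to all devices. The server broadcasts the averages and does nothing else.

To treat rounding and privacy together, we allow errors in these averages. By John's theorem there is a Euclidean norm with $|v|_{\mathrm J}\le\|v\|\le\sqrt d\,|v|_{\mathrm J}$. Fix an orthonormal basis $v_1,\dots,v_d$ for it. Call $\zeta$ \emph{$\sigma$-subgaussian} if $\E e^{s\zeta}\le e^{s^2\sigma^2/2}$ for all real $s$. Such a variable has mean zero.

\begin{definition}[Channel of noise level $\sigma$]
Let $g=\frac1p\sum_jg^{(j)}$. A \emph{scalar query} along $a$ returns $\ip ag$ with a $\sigma\|a\|$-subgaussian error. A \emph{full query} returns the $d$ numbers $\ip{v_i}g$, each with a $\sigma$-subgaussian error. Given the directions and the vectors $g^{(j)}$, all errors are drawn afresh and independently.
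\end{definition}
The exact channel has noise level $\sigma$ for every $\sigma\ge0$.

\section{Multilevel Sketching as a Compression Operation}\label{sec:sketch}
\subsection{Measuring the Compression Error}
The \emph{entropic barrier} $h$ is the convex conjugate of
\[
\Phi(\theta)=\log\frac1{\mathrm{vol}(K)}\int_Ke^{\ip\theta x}dx .
\]
It is nonnegative, smooth on $\intr K$, and tends to infinity at the boundary~\cite{be}. For $z\in\intr K$, let $\pi_z$ be the distribution on $K$ with density proportional to $e^{\ip{\nabla h(z)}x}$. Its mean is $z$. We measure an error $v$ by
\[
\Lambda_z(v)=\log\E_{X\sim\pi_z}e^{\ip v{X-z}} .
\]
This is what a mirror step pays for the error, because Fenchel's inequality gives
\begin{equation}\label{eq:fenchel}
\ip v{y-z}\le\Lambda_z(v)+V_h(y,z).
\end{equation}

For the rest of this section, fix $z$ and use linear coordinates in which $\Cov(\pi_z)=\Id$. Gradients transform dually. Write $|\cdot|$ for the Euclidean norm in these coordinates, and identify vectors with linear functionals.

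\begin{proposition}\label{prop:norm}
There is a norm $N\ge\|\cdot\|$, depending on $z$, such that
\[
\E N(Z)\le C\log^3d\qquad\text{and}\qquad\max\{|v|^2,\Lambda_z(v)\}\le N(v)\,\|v\|_*\quad\text{for all }v\in\R^d .
\]
\end{proposition}
The inequality holds for vectors of every size. We need this because the compressor occasionally returns large corrections, for which the quadratic approximation of $\Lambda_z$ fails.

\subsection{Iterating the Induced Compressor}
Let $J=\lceil\log_2d\rceil$ and $k_0=\min\{\lfloor\log_2m\rfloor,J-1\}$. Let $M=C\log^7d$, with $C$ large enough. Define a probability distribution on $\{k_0+1,\dots,J\}$ by $P_k=2^{k_0-k}$ for $k<J$ and $P_J=2^{k_0+1-J}$.

\begin{algorithm}[H]
\caption{\texttt{ML-HEAPRIX}$(z,m)$: unbiased estimate of $g=\frac1p\sum_jg^{(j)}$.}\label{alg:sketch}
\begin{algorithmic}[1]
\State Draw a depth $I$ with $\Pr(I=k)=P_k$. Set $g_0=0$.
\For{$k=1,\dots,\min\{I,J-1\}$}
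\State Query $2^k$ fresh standard Gaussian directions $a_i$, obtaining answers $r_i$.
\State $u_k=g_{k-1}+2^{-k}\sum_i\big(r_i-\ip{a_i}{g_{k-1}}\big)a_i$\label{line:induced}
\State $g_k\in\argmin_y\big\{\|y\|_*+(2^k/M)\,N(y-u_k)\big\}$\label{line:denoise}
\EndFor
\State If $I=J$, let $g_J$ be the vector returned by a full query.
\State \textbf{Output:} $\hat g=g_{k_0}+(g_I-g_{I-1})/P_I$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:induced} adds an unbiased sketch of the residual to a biased estimate, as \texttt{HEAPRIX} does. Line~\ref{line:denoise} denoises the result to produce the next biased estimate. No direction depends on an answer, so the whole call is one linear sketch.

\begin{theorem}\label{thm:sketch}
Algorithm~\ref{alg:sketch} uses at most $4mJ$ numbers in expectation, and never more than $4d$. Over a channel of noise level $\sigma$, it satisfies $\E\hat g=g$ and, for all real $s$,
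\[
\E\,\Lambda_z\big(s(\hat g-g)\big)\le\frac{\omega_0}m\,s^2\big(\|g\|_*^2+d\sigma^2\big),\qquad\omega_0=192MJ=O(\log^8d).
\]
\end{theorem}

\begin{remark}
At the center of the Euclidean ball, letting $s\to0$ gives the familiar variance $\tO(\frac dm\|g\|_2^2)$. At the center of the cube it gives $\tO(\|g\|_1^2/m)$. The second bound is the source of the savings.
\end{remark}

\section{Algorithm for Homogeneous and Heterogeneous Settings}\label{sec:alg}
One algorithm serves both settings, since only averaged vectors are decoded. It runs $S$ epochs of $n$ steps. Each epoch sends one full gradient at an anchor $\tilde x$, and then only sketches of gradient differences. Every device computes the same iterates from the broadcast numbers.

The regularizer is $\varphi=h+\beta\psi$, where $\psi$ is an optional function described in Assumption~\ref{as:uc}. For a general norm, $\psi=0$. In epoch $s$ the weights are
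\[
\eta_s=\frac{w(2s-1)}n,\qquad b_s=\frac{w(s-1)^2}2,\qquad c_s=\frac{b_s}n,\qquad A_s=\eta_s+b_s+c_s .
\]
The remaining parameters are set in~\eqref{eq:params}.

\begin{algorithm}[H]
\caption{\texttt{FastSKETCH}: accelerated federated learning with sketching.}\label{alg:main}
\begin{algorithmic}[1]
\State $\tilde x=\tilde z=z_0=\argmin_K\varphi$
\For{$s=1,\dots,S$}
\State Device $j$ averages $\nabla f_j(\tilde x,\xi)$ over $\tau$ fresh samples. A full query gives $\tilde g$.
\State $y_0=\tilde x$
\For{$i=1,\dots,n$}
\State $x_i=(b_sy_{i-1}+c_s\tilde x+\eta_sz_{i-1})/A_s$
\State Device $j$ averages $\nabla f_j(x_i,\xi)-\nabla f_j(\tilde x,\xi)$ over $\lceil m/p\rceil$ fresh samples to get $g^{(j)}$.
\State $\hat g=\texttt{ML-HEAPRIX}(z_{i-1},m)$
\State $z_i=\argmin_{y\in K}\big\{\eta_s\ip{\tilde g+\hat g}y+V_\varphi(y,z_{i-1})+\frac1nV_\varphi(y,\tilde z)\big\}$
\State $y_i=(b_sy_{i-1}+c_s\tilde x+\eta_sz_i)/A_s$
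\EndFor
\State $\tilde x\leftarrow\big(b_sy_n+(\eta_s+c_s)\sum_{i=1}^ny_i\big)/(ws^2)$
\State $\tilde z\leftarrow z_i$ for a uniformly random $i\in\{1,\dots,n\}$; \ $z_0\leftarrow z_n$
\EndFor
\State \textbf{Output:} $\tilde x$
\end{algorithmic}
\end{algorithm}

Messages longer than $m$ are split over several rounds. To make the round bound deterministic, all depths $I$ are drawn in advance. If the $n$ sketches of some epoch would contain more than
\begin{equation}\label{eq:budget}
8mnJ+4d\log(S/t)
\end{equation}
numbers, the devices output the initial point and do not communicate.

\section{Convergence Analysis}\label{sec:conv}
\subsection{Assumptions}
\begin{assumption}[Smooth convex losses]\label{as:smooth}
Every $f_j(\cdot,\xi)$ is convex and differentiable on $K$. For all $x,y\in K$,
\[
\|\nabla f_j(x,\xi)-\nabla f_j(y,\xi)\|_*\le L\|x-y\|,\qquad\|\nabla f_j(x,\xi)\|_*\le G,
\]
and $\E\|\nabla f_j(x,\xi)-\nabla F_j(x)\|_*^2\le\varsigma^2$. We take $0<\epsilon\le L\le G$.
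\end{assumption}
The bound $G$ affects communication only through logarithms. Exact gradients correspond to a constant $\xi$, with $\varsigma=0$.

\begin{assumption}[Optional uniform convexity]\label{as:uc}
Either $q=\infty$, $\rho=1$ and $\psi=0$; or $2\le q<\infty$, $\rho\ge1$, and $\psi:K\to[0,1]$ is a differentiable convex function with $\|y-z\|\le\rho V_\psi(y,z)^{1/q}$ on $K$.
\end{assumption}
The first alternative places no restriction on the norm or on $K$, and we then read $q/(q+2)$ as $1$. For the $\ell_q$ and Schatten-$q$ norms, the Clarkson--McCarthy inequality gives the second alternative with $\rho=2$ and $\psi(x)=\|x-x_0\|^q$, for any $x_0\in K$.

\subsection{Convergence of \texttt{FastSKETCH}}
We use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\omega=3\omega_0,\quad t=\frac\epsilon{8\omega G},\quad\lambda=\log\frac1t,\quad w=\frac d{36\omega L\lambda},\quad S=\Big\lceil24\lambda\sqrt{\omega L/\epsilon}\Big\rceil,\\
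T_0=\Big(\frac{216\rho^2L}\epsilon\Big)^{\frac q{q+2}},\quad n=\Big\lceil\max\Big\{\frac dm,\frac{T_0}S\Big\}\Big\rceil,\quad T=nS,\\
\beta=\frac{9Lw\rho^2T^{1-2/q}}{n^2},\quad\sigma^2=\frac{\epsilon L}{dS},\quad\tau=1+\Big\lfloor\frac{\varsigma^2}{p\sigma^2}\Big\rfloor .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:uc} hold, and let the channel be exact or have noise level $\sigma$. For every $1\le m\le d$, \texttt{FastSKETCH} outputs $\tilde x\in K$ with $\E f(\tilde x)-f^*\le\epsilon$ within
\[
R=\tO\left(\Big(\frac{\rho^2L}\epsilon\Big)^{\frac q{q+2}}+\frac dm\sqrt{\frac L\epsilon}\right)
\]
rounds. In particular, $R=\tO\big(L/\epsilon+\frac dm\sqrt{L/\epsilon}\big)$ for every norm and every convex body. Each device draws $\tO\big(R\lceil m/p\rceil+d\varsigma^2/(p\epsilon^2)\big)$ samples.
\end{theorem}

\begin{corollary}[Total communication cost]\label{cor:total}
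Let $L/d^2\le\epsilon\le L$. In every norm, expected error $\epsilon$ is attained in $\tO(L/\epsilon)$ rounds, in which each device sends and receives $\tO(d\sqrt{L/\epsilon})$ integers in total, of $O(\log(pdG/\epsilon))$ bits each. It is also attained without gradients, from $\tO(d\sqrt{L/\epsilon})$ exact values of $f$ at points of $K$.
\end{corollary}
For $\epsilon<L/d^2$, cutting-plane methods with exact gradients already use only $\tO(d^2)$ numbers~\cite{ny}.

\begin{corollary}[Strong convexity or quadratic growth]\label{cor:sc}
Suppose also that $f(x)-f^*\ge\frac\mu2\,\mathrm{dist}(x,\argmin_Kf)^2$ on $K$, with distance measured in $\|\cdot\|$, and that $\kappa=L/\mu\ge1$. Then restarted \texttt{FastSKETCH} reaches error $\epsilon$ with probability at least $0.9$ in $\tO(\kappa+\frac dm\sqrt\kappa)$ rounds.
\end{corollary}

\begin{corollary}[Privacy]\label{cor:dp}
Let $0<\alpha\le1$ and $0<\delta\le1/2$. Run \texttt{FastSKETCH} with $q=\infty$, and let the aggregation add Gaussian noise of variance $\sigma^2\|a\|^2$ to scalar queries and $\sigma^2$ to each number of a full query. There is
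\[
p_0=\tO\Big(\frac{dG\sqrt{\log(1/\delta)}}{\alpha\epsilon}\Big)
\]
such that for $p\ge p_0$ the entire broadcast transcript is $(\alpha,\delta)$-differentially private with respect to replacing all the data of one device. The guarantees of Theorem~\ref{thm:main} are unchanged.
\end{corollary}

\begin{remark}[Computation]
For general norms we make no claim about running time, because $N$ is built from large nets. For $\ell_q$ and Schatten-$q$ norms with $2\le q\le\infty$, exact gradients and an exact channel, there is an explicit variant. Take $|v|=d^{1/q}\|v\|_2$ for vectors, or $|v|=k^{1/2+1/q}\|v\|_F$ for $k\times k$ matrices. Then $|v|\le\sqrt d\|v\|$, and the Gaussian vector $Z$ that is standard for $|\cdot|$ has $\E\|Z\|\le C\sqrt{\log d}$. The proofs then apply with $h(x)=\frac12|x-x_0|^2$, $\Lambda_z(v)=\frac12|v|^2$ and $N=\|\cdot\|$, and every step is an explicit convex program.
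\end{remark}

\subsection{Optimality}
Consider any randomized method that receives, in each round, $m$ exact directional derivatives of $f$ at points and in directions of its choice. It must reach error $\epsilon$ with probability $2/3$ on every convex $L$-smooth objective. With exact gradients, \texttt{FastSKETCH} is such a method after doubling $m$ and dividing $\epsilon$ by $3$.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le c_0L$.
\begin{itemize}
\item \textbf{Every norm:} Every $d$-dimensional normed space has a subspace such that the problem on the ball of that subspace requires $Rm\ge c_0d\min\{d,\sqrt{L/\epsilon}\}$.
\item \textbf{$\ell_q$ balls:} Fix $2\le q\le\infty$, and let $d\ge(L/\epsilon)^{C_q}$ for a suitable constant $C_q$. For every $1\le m\le d$, the optimal number of rounds on the $\ell_q$ ball of diameter $1$ is
\[
\widetilde\Theta\Big((L/\epsilon)^{q/(q+2)}+\frac dm\sqrt{L/\epsilon}\Big).
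\]
\end{itemize}
\end{theorem}
The lower bounds follow directly from~\cite{dorn,dg}. What is new is that one algorithm attains both.

\subsection{Comparison with Prior Methods}
\begin{table}[H]
\centering\small
\caption{Heterogeneous smooth convex problems with $L=1$, $\epsilon\ge d^{-2}$ and $m$ numbers per round. Logarithms are omitted. Uncompressed methods split each gradient over $d/m$ rounds.}
\begin{tabular}{llll}
\toprule
Reference&Norm&Rounds $R$&Least total $Rm$\\
\midrule
\texttt{FedSKETCHGATE}~\cite{fedsketch}&$\ell_2$&$\frac dm\epsilon^{-1}$&$d\epsilon^{-1}$\\[2pt]
Nemirovski--Nesterov~\cite{nn}&$\ell_q$, $q\ge2$&$\frac dm\epsilon^{-q/(q+2)}$&$d\epsilon^{-q/(q+2)}$\\[2pt]
Frank--Wolfe~\cite{jaggi}&any&$\frac dm\epsilon^{-1}$&$d\epsilon^{-1}$\\[2pt]
Cutting planes~\cite{ny}&any&$d^2/m$&$d^2$\\
\midrule
\textbf{Theorem~\ref{thm:main}}&$\ell_q$, $q\ge2$&$\epsilon^{-q/(q+2)}+\frac dm\epsilon^{-1/2}$&$d\epsilon^{-1/2}$\\[2pt]
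\textbf{Theorem~\ref{thm:main}}&any&$\epsilon^{-1}+\frac dm\epsilon^{-1/2}$&$d\epsilon^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Comparison with~\cite{fedsketch,he}.} The homogeneous bounds of~\cite{fedsketch} divide the compression variance by the number of devices. This requires independent compression errors, which a common sketch does not provide. He, Huang and Yuan~\cite{he} show that in Euclidean geometry, unbiasedness without such independence saves no communication in the worst case. Our saving uses a common sketch and holds for every $p$. Our privacy guarantee uses added noise, and so avoids the Gaussian-input assumption of~\cite{fedsketch,diffsketch}.

\vspace{0.1in}\noindent\textbf{Comparison with random-direction methods.} For arbitrary norms, Dorn et al.~\cite{dorn} record an upper bound on function values obtained by conversion to the Euclidean norm, and note a gap to their lower bound. On the cube the two bounds are $d^{3/2}/\sqrt\epsilon$ and $d/\sqrt\epsilon$. Corollary~\ref{cor:total} attains the latter up to logarithms. For unconstrained problems, random-direction methods can also exploit bounds on the Hessian, such as a small trace~\cite{core,omiya}, and $\ell_\infty$-smoothness implies a trace bound. We are not aware of such a result covering general constraints and norms, or attaining the optimal number of rounds.

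\section{Conclusion}
Measured by the number of linear measurements of the gradient, smooth convex optimization is no harder in any norm than in the Euclidean norm, up to logarithms. On high-dimensional $\ell_q$ balls, sketching attains the least communication and the fewest rounds simultaneously. We have not optimized the logarithmic factors or run experiments. An efficient decoder for general norms remains open.

\newpage
\appendix
\noindent\textbf{\LARGE Appendix}

\paragraph{Notation.} A distribution is isotropic if it has mean zero and covariance $\Id$. We write $\mathrm H$ for differential entropy, $\mathrm I(\cdot\,;\cdot)$ for mutual information, $\log_+=\max\{\log,0\}$, and $\|Y\|_{L_r}=(\E|Y|^r)^{1/r}$. We rely on two results from convex geometry.

\begin{fact}[{\cite{el}, \cite[Theorem 1.5 and Corollary 1.6]{bk}}]\label{fact:comp}
If $X$ is isotropic and log-concave in $\R^d$, then every seminorm $W$ satisfies
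\[
(C\log d)^{-1}\,\E W(Z)\le\E W(X)\le C\log d\;\E W(Z).
\]
\end{fact}

\begin{fact}[Slicing~\cite{kl}]\label{fact:slice}
Every log-concave probability density $\phi$ on $\R^r$ satisfies $\sup\phi\le C_*^r(\det\Cov\phi)^{-1/2}$, where $C_*$ is a universal constant.
\end{fact}

\section{Results for Log-Concave Distributions}
This section proves Proposition~\ref{prop:norm}. Translate $z$ to the origin, so that $\pi=\pi_z$ is isotropic, and write $\Lambda=\Lambda_z$. Let $\Lambda^*$ be the conjugate of $\Lambda$. For $y\in\intr K$, the distribution $\pi_y$ is an exponential tilt of $\pi$ with mean $y$, so $\KL(\pi_y\|\pi)=\Lambda^*(y)$. Put
\[
B_k=\{y\in\intr K:\Lambda^*(y)\le k\},\qquad k\ge1 .
\]

\begin{lemma}\label{lem:eig}
Let $C_0=32\pi eC_*^2$. If $\nu$ is log-concave with covariance eigenvalues $\gamma_i$, then $\frac12\sum_i\log_+(\gamma_i/C_0)\le\KL(\nu\|\pi)$.
\end{lemma}
\begin{proof}
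Let $\phi_\pi,\phi_\nu$ be the marginal densities on the span of the eigenvectors with $\gamma_i>C_0$. Let $r$ be the dimension of this span; we may assume $r\ge1$. Jensen's inequality gives
\[
\mathrm H(\phi_\nu)\le\KL(\phi_\nu\|\phi_\pi)+2\log\int\sqrt{\phi_\pi}.
\]
By log-concavity, $\sqrt{\phi_\pi(x)\phi_\pi(x')}\le\phi_\pi(\frac{x+x'}2)$. Integrating in $x$ gives $\int\sqrt{\phi_\pi}\le2^r(\sup\phi_\pi)^{-1/2}$. Also $-\log\sup\phi_\pi\le\mathrm H(\phi_\pi)\le\frac r2\log(2\pi e)$. With data processing, we get
\[
\mathrm H(\phi_\nu)\le\KL(\nu\|\pi)+\tfrac r2\log(32\pi e).
\]
On the other hand, Fact~\ref{fact:slice} gives $\mathrm H(\phi_\nu)\ge-\log\sup\phi_\nu\ge\frac12\sum_{\gamma_i>C_0}\log(\gamma_i/C_*^2)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $C_1=e^2C_0$. For every $y\in B_k$ there is a log-concave $\nu$ with mean $y$, $\Cov\nu\preceq C_1\Id$ and $\KL(\nu\|\pi)\le4k$.
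\end{lemma}
\begin{proof}
Over $\theta\in\R^d$ and matrices $A\succeq0$, minimize
\[
\Psi(\theta,A)=\log\int e^{\ip\theta{x-y}-\frac12\ip{A(x-y)}{x-y}}d\pi(x)+\frac{C_1}2\tr A .
\]
Restricting the integral to a small ball around $y$ shows that $\Psi\to\infty$ as $|\theta|+\tr A\to\infty$. So a minimizer $(\theta,A)$ exists. Let $\nu$ be the probability measure whose density with respect to $\pi$ is proportional to the integrand. It is log-concave. The optimality conditions say that
\[
\nu\text{ has mean }y,\qquad\Cov\nu\preceq C_1\Id,\qquad(C_1\Id-\Cov\nu)A=0 .
\]
Hence $\KL(\nu\|\pi)=-\Psi(\theta,A)$. Let $F$ be the range of $A$ and $r=\dim F$. Since $\Cov\nu$ equals $C_1\Id$ on $F$, Lemma~\ref{lem:eig} gives $r\le\KL(\nu\|\pi)$.

We now bound $\Psi$ from below. By Pr\'ekopa's theorem, the function
\[
\Xi(v)=\log\int e^{\ip\theta{x-y}-\frac12|v-A^{1/2}(x-y)|^2}d\pi(x)
\]
is concave on $F$. Let $X\sim\pi_y$ and $Y=A^{1/2}(X-y)+Z_F$, where $Z_F$ is an independent standard Gaussian vector in $F$. Apply Jensen's inequality, and then the Gibbs variational inequality to the law of $X$ given $Y$:
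\[
\Xi(0)\ge\E\,\Xi(Y)\ge-\frac r2-\E\,\KL\big(\mathrm{Law}(X\mid Y)\,\|\,\pi\big)\ge-\frac r2-k-\mathrm I(X;Y).
\]
Let $\Gamma$ be obtained from $\Cov(\pi_y)/C_1$ by raising all eigenvalues below $1$ to $1$. Since Gaussians maximize entropy for a given covariance,
\[
2\,\mathrm I(X;Y)\le\log\det(\Id+C_1A\Gamma)=\log\det\Gamma+\log\det(\Gamma^{-1}+C_1A)\le2k+C_1\tr A .
\]
The last step uses Lemma~\ref{lem:eig} for $\pi_y$, and $\Gamma^{-1}\preceq\Id$. Therefore
\[
\KL(\nu\|\pi)=-\Xi(0)-\tfrac{C_1}2\tr A\le\tfrac r2+2k\le\tfrac12\KL(\nu\|\pi)+2k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
$B_k$ contains a Euclidean $(C\sqrt k\log d)$-net of itself with at most $e^{10k}$ points.
\end{lemma}
\begin{proof}
Suppose $B_k$ contains $\lceil e^{10k}\rceil$ points $y_i$ at mutual distances greater than $\delta$. Some Voronoi cell $O_i$ has $\pi(O_i)\le e^{-10k}$. Let $X\sim\nu$, where $\nu$ is given by Lemma~\ref{lem:local} for $y_i$. If $X\notin O_i$, then
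\[
\max_{j\ne i}\Big|\Big\langle X-y_i,\frac{y_j-y_i}{|y_j-y_i|}\Big\rangle\Big|\ge\frac\delta2 .
\]
By Fact~\ref{fact:comp} and the Gaussian maximal inequality, the left side has expectation at most $C'\sqrt k\log d$. For $\delta=4C'\sqrt k\log d$, Markov's inequality gives $\nu(O_i)\ge1/2$. Data processing then gives $\KL(\nu\|\pi)\ge5k-\log2>4k$, a contradiction. A maximal $\delta$-separated set is the required net.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
One-dimensional log-concave distributions have exponential tails, so
\begin{equation}\label{eq:small}
\Lambda(v)\le C|v|^2\quad\text{for }|v|\le c_0 .
\end{equation}
In particular, every $y\in B_1$ has $|y|\le C$.

Since $\Lambda^*$ is convex and vanishes at $0$, the sets $D_j=2^{-j}B_{2^j}$, $j\ge0$, decrease with $j$. By Lemma~\ref{lem:cover}, $D_j$ has an $r_j$-net $\mathcal N_j\subset D_j$ with at most $e^{10\cdot2^j}$ points, where $r_j=C2^{-j/2}\log d$. Put $\mathcal N_{-1}=\{0\}$. For $C$ large, every point of $\mathcal N_j$ is within $r_{j-1}$ of $\mathcal N_{j-1}$, including when $j=0$. Define the seminorm
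\[
W(v)=4\sum_{j\ge0}\max\big\{|\ip v{y-y'}|:\ y\in\mathcal N_j,\ y'\in\mathcal N_{j-1},\ |y-y'|\le r_{j-1}\big\}.
\]
Bounding each term by the Gaussian maximal inequality or by Cauchy--Schwarz gives
\[
\E W(Z)\le C\sum_{j\ge0}r_{j-1}\min\{2^{j/2},\sqrt d\}\le C\log^2d .
\]
Following nearest points from $\mathcal N_j$ down to $\mathcal N_{-1}$ shows that $\ip vy\le r_j|v|+W(v)/4$ for all $y\in D_j$.

We claim that
\begin{equation}\label{eq:bern}
W(v)\le1\quad\Longrightarrow\quad\Lambda(v)\le C_2|v|^2\log^2d
\end{equation}
for a universal $C_2\ge4$. Put $y=\nabla\Lambda(v)$, so that $\Lambda(v)=\ip vy-\Lambda^*(y)$. If $\Lambda^*(y)\le1$, then $\Lambda(v)\le C|v|$, which together with~\eqref{eq:small} gives the claim. Otherwise $2^{j-1}<\Lambda^*(y)\le2^j$ for some $j\ge1$, and
\[
\Lambda(v)\le2^j\big(r_j|v|+\tfrac14\big)-2^{j-1}=C2^{j/2}|v|\log d-\frac{2^j}4\le C^2|v|^2\log^2d .
\]

Set $N=W+C_2\log^2d\,\|\cdot\|$. Since $\|X\|\le1$ for $X\sim\pi$, Fact~\ref{fact:comp} gives $\E\|Z\|\le C\log d$. Hence $\E N(Z)\le C\log^3d$. We always have $|v|^2\le\|v\|\|v\|_*$. If $W(v)\le1$, this and~\eqref{eq:bern} give $\Lambda(v)\le N(v)\|v\|_*$. If $W(v)>1$, then $\Lambda(v)\le\|v\|_*\le N(v)\|v\|_*$.
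\end{proof}

\section{Results for the Compressor}
\begin{lemma}\label{lem:noise}
Let $z\in\intr K$.
\begin{itemize}
\item[(a)] The error $\chi$ of a full query satisfies $\E\Lambda_z(s\chi)\le s^2\sigma^2/2$.
\item[(b)] Independent mean-zero vectors $Y_i$ satisfy $\E\Lambda_z(\sum_iY_i)\le\frac18\sum_i\E\|Y_i\|_*^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Jensen and Fubini, $\E\Lambda_z(s\chi)\le\log\E_X\E_\chi e^{s\ip\chi{X-z}}$. This is at most $s^2\sigma^2/2$ because $|X-z|_{\mathrm J}\le1$.

(b) The Hessian of $\Lambda_z$ at any point is the covariance of a distribution on $K$. Under such a distribution, $\ip YX$ has variance at most $\|Y\|_*^2/4$. So $\Lambda_z(v+Y)\le\Lambda_z(v)+\ip{\nabla\Lambda_z(v)}Y+\|Y\|_*^2/8$. Add the $Y_i$ one at a time and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Depth $k$ uses at most $2^{k+1}\le4d$ numbers, and $\sum_kP_k2^{k+1}\le2^{k_0+1}(J+1)\le4mJ$.

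For the analysis, generate all of $g_0,\dots,g_J$ independently of $I$. Put $e_k=g_k-g$ and $\gamma=\|g\|_*+\sqrt d\,\sigma$. We use two standard bounds, valid for every norm and every $r\ge1$:
\[
N(v)\le C|v|\,\E N(Z),\qquad\|N(Z)\|_{L_r}\le C\sqrt r\,\E N(Z).
\]

\emph{One level.} Fix $1\le k<J$, so that $2^k<d$, and condition on $g_{k-1}$. Let $v=g-g_{k-1}$ and $\alpha_i=r_i-\ip{a_i}{g_{k-1}}=\ip{a_i}v+\zeta_i$, where $\zeta_i$ is the channel error. The vectors $\alpha_ia_i$ are independent with mean $v$. Let $\varepsilon_i$ be independent signs. Symmetrization, the contraction principle and Cauchy--Schwarz give
\[
\|N(u_k-g)\|_{L_2}\le2^{1-k}\Big\|\max_i|\alpha_i|\cdot N\Big(\sum_i\varepsilon_ia_i\Big)\Big\|_{L_2}\le2^{1-k/2}\big\|\max_i|\alpha_i|\big\|_{L_4}\|N(Z)\|_{L_4}.
\]
With $r=4+\log d$, and using $\|\cdot\|\le N$,
\[
\big\|\max_i|\alpha_i|\big\|_{L_4}\le e\max_i\|\alpha_i\|_{L_r}\le C\sqrt r\,\big(|v|+\sigma\|N(Z)\|_{L_r}\big).
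\]
So for $\vartheta=C\log^{7/2}d$ with $C$ large, we have $N\le\vartheta|\cdot|$ and, removing the conditioning,
\begin{equation}\label{eq:level}
\|N(u_k-g)\|_{L_2}\le\vartheta\,2^{-k/2}\big((\E|e_{k-1}|^2)^{1/2}+\vartheta\sigma\big).
\end{equation}
We take $M=16\vartheta^2$.

\emph{Induction.} We claim that for $0\le k<J$,
\begin{equation}\label{eq:ind}
\E\big[N(e_k)\|e_k\|_*\big]\le4M\gamma^22^{-k}.
\end{equation}
For $k=0$, we have $N(g)^2\le\vartheta^2|g|^2\le\vartheta^2N(g)\|g\|_*$. Thus $N(g)\|g\|_*\le\vartheta^2\gamma^2$.

For $k\ge1$, let $U=\|g\|_*+(2^k/M)N(g-u_k)$ be the value of the decoder's objective at $g$. Optimality of $g_k$ and the triangle inequality give $\|e_k\|_*+(2^k/M)N(e_k)\le2U$. By the AM--GM inequality, $N(e_k)\|e_k\|_*\le M2^{-k}U^2$. Proposition~\ref{prop:norm} and the induction hypothesis give $\E|e_{k-1}|^2\le8M\gamma^22^{-k}$. Hence, by~\eqref{eq:level},
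\[
\|U\|_{L_2}\le\gamma+\frac{\sqrt8\,\vartheta}{\sqrt M}\gamma+\frac{\vartheta^2}M2^{k/2}\sigma\le\Big(1+\frac1{\sqrt2}+\frac1{16}\Big)\gamma\le2\gamma .
\]
This proves~\eqref{eq:ind}.

\emph{Random depth.} Proposition~\ref{prop:norm} and~\eqref{eq:ind} give $\E\Lambda_z(se_k)\le4M\gamma^2s^22^{-k}$ for $k<J$ and all real $s$. Lemma~\ref{lem:noise}(a) gives the same bound for $k=J$, since $2^J\le2d$. Now
\[
\hat g-g=e_{k_0}+e_I/P_I-e_{I-1}/P_I .
\]
Its expectation telescopes to $\E e_J=0$. By convexity over the three terms,
\[
\E\Lambda_z(s(\hat g-g))\le12M\gamma^2s^2\Big(2^{-k_0}+\sum_{k>k_0}\frac{3\cdot2^{-k}}{P_k}\Big)\le48MJ\gamma^2s^22^{-k_0}.
\]
Finally, $2^{-k_0}\le2/m$ and $\gamma^2\le2(\|g\|_*^2+d\sigma^2)$.
\end{proof}

\section{Proof of Main Theorems}
Our losses are smooth only on $K$, so we need a substitute for cocoercivity.

\begin{lemma}\label{lem:coco}
Let $\phi$ be convex and $L$-smooth on $K$, and let $\lambda=\log(1/t)$ with $0<t<1$. For $x,y\in K$,
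\[
\|\nabla\phi(x)-\nabla\phi(y)\|_*^2\le2L\lambda V_\phi(y,x)+2t^2L^2 .
\]
\end{lemma}
\begin{proof}
By continuity and mollification, assume that $x,y\in\intr K$ and that $\phi$ is $C^2$ near the segment between them. Let $H_r=\nabla^2\phi(x+r(y-x))$ and $k(r)=\ip{H_r(y-x)}{y-x}\in[0,L]$. Cauchy--Schwarz for the form $H_r$ gives $\|H_r(y-x)\|_*\le\sqrt{Lk(r)}$. Also $V_\phi(y,x)=\int_0^1(1-r)k(r)\,dr$. Split the integral below at $1-t$, and use Cauchy--Schwarz with $\int_0^{1-t}\frac{dr}{1-r}=\lambda$:
\[
\|\nabla\phi(x)-\nabla\phi(y)\|_*\le\int_0^1\sqrt{Lk(r)}\,dr\le\sqrt{L\lambda V_\phi(y,x)}+tL.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first ignore the budget~\eqref{eq:budget}. Let $x^*$ minimize $f$, let $x_c$ be the centroid of $K$, and put $u=(1-t)x^*+tx_c$. Restricting the integral defining $\Phi$ to $(1-t)x^*+tK$ and applying Jensen gives $\Phi(\theta)\ge\ip\theta u-d\lambda$. Hence $h(u)\le d\lambda$. Write $V=V_\varphi$ and $\Delta(y)=f(y)-f(u)$. For the initial point $z_{\mathrm{init}}$,
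\begin{equation}\label{eq:init}
V(u,z_{\mathrm{init}})\le d\lambda+\beta,\qquad f(u)-f^*\le tG\le\epsilon/8 .
\end{equation}

\emph{The two errors.} Fix a step of epoch $s$. Drop the index $s$, and write $x,y,z,y',z'$ for $x_i,y_{i-1},z_{i-1},y_i,z_i$. Then $\tilde g+\hat g=\nabla f(x)+e+\chi$, where
\[
e=\hat g-\big(\nabla f(x)-\nabla f(\tilde x)\big),\qquad\chi=\tilde g-\nabla f(\tilde x).
\]
The error $e$ has mean zero given the history before the step. The error $\chi$ has mean zero given the history before the epoch.

Put $Q=2L\lambda V_f(\tilde x,x)+2t^2L^2$. By Lemma~\ref{lem:coco}, the second moment of a sampled gradient difference, averaged over devices, is at most $Q$. In particular $\E\|g\|_*^2\le Q$. Split $e$ into the sketching error $e'$ and the sampling error $e''$, and use $\Lambda_z(v'+v'')\le\frac12\Lambda_z(2v')+\frac12\Lambda_z(2v'')$. The step uses at least $m$ samples in total. So Theorem~\ref{thm:sketch} and Lemma~\ref{lem:noise}(b) give, conditionally on the history,
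\begin{equation}\label{eq:e}
\E\Lambda_z(-\eta e)\le\frac{2\omega_0\eta^2}m(Q+d\sigma^2)+\frac{\eta^2Q}m\le\frac{\omega\eta^2}m(Q+d\sigma^2).
\end{equation}
The same splitting, Lemma~\ref{lem:noise} and $\varsigma^2/(p\tau)\le\sigma^2$ give
\begin{equation}\label{eq:chi}
\E\Lambda_{\tilde z}(-n\eta\chi)\le2n^2\eta^2\sigma^2 .
\end{equation}

\emph{One step.} We have $A(y'-x)=\eta(z'-z)=b(y-x)+c(\tilde x-x)+\eta(z'-x)$. Smoothness at $x$, followed by convexity, gives
\begin{equation}\label{eq:smooth}
A\Delta(y')\le b\Delta(y)+c\Delta(\tilde x)-cV_f(\tilde x,x)+\eta\ip{\nabla f(x)}{z'-u}+\frac{L\eta^2}{2A}\|z'-z\|^2 .
\end{equation}
Optimality of $z'$ and the three-point identity give
\[
\eta\ip{\tilde g+\hat g}{z'-u}\le V(u,z)-V(u,z')-V(z',z)+\tfrac1n\big[V(u,\tilde z)-V(u,z')-V(z',\tilde z)\big].
\]
By~\eqref{eq:fenchel},
\begin{align*}
-\eta\ip e{z'-u}&\le-\eta\ip e{z-u}+\Lambda_z(-\eta e)+V_h(z',z),\\
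-\eta\ip\chi{z'-u}&\le-\eta\ip\chi{\tilde z-u}+\tfrac1n\big[\Lambda_{\tilde z}(-n\eta\chi)+V_h(z',\tilde z)\big].
\end{align*}
The first term on each right side has mean zero. Substitute these three inequalities into~\eqref{eq:smooth}, and use \eqref{eq:e}, \eqref{eq:chi} and $V=V_h+\beta V_\psi$:
\begin{equation}\label{eq:step}
\E\Big[A\Delta(y')+\big(1+\tfrac1n\big)V(u,z')\Big]\le\E\Big[b\Delta(y)+c\Delta(\tilde x)+V(u,z)+\tfrac1nV(u,\tilde z)+\mathcal E_1+\mathcal E_2\Big]+\mathcal E_3,
\end{equation}
where
\begin{gather*}
\mathcal E_1=\Big(\frac{2\omega L\lambda\eta^2}m-c\Big)V_f(\tilde x,x),\qquad\mathcal E_2=\frac{L\eta^2}{2A}\|z'-z\|^2-\beta V_\psi(z',z),\\
\mathcal E_3=\frac{\omega\eta^2}m(2t^2L^2+d\sigma^2)+2n\eta^2\sigma^2 .
\end{gather*}

\emph{Bounding $\mathcal E_1$ and $\mathcal E_2$.} For $s\ge2$ we have $2s-1\le3(s-1)$. Thus $\eta^2/c\le18w/n$ and $\eta^2/A\le18w/n^2$. Since $mn\ge d=36\omega L\lambda w$, the first bound gives $\mathcal E_1\le0$. Assumption~\ref{as:uc} gives
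\[
\|z'-z\|^2\le\rho^2T^{-2/q}\big(1+TV_\psi(z',z)\big).
\]
For $q=\infty$ this is the diameter bound, and otherwise it follows from $r^{2/q}\le1+r$. Hence $\mathcal E_2\le\beta/T$.

For $s=1$ we have $b=c=0$ and $A=\eta=w/n$. Using $V_f\le L/2$, the sum of $\mathcal E_1+\mathcal E_2$ over the first epoch is at most $wL/36+wL/2\le wL$.

\emph{Summation.} Sum~\eqref{eq:step} over an epoch. Since $y_0=\tilde x$ and $b+nc=w(s-1)^2$, the objective terms remaining on the right are $w(s-1)^2\Delta(\tilde x)$. Those on the left are $b\Delta(y_n)+(\eta+c)\sum_i\Delta(y_i)$. By convexity this is at least $ws^2$ times the value of $\Delta$ at the new anchor. The average $\frac1n\sum_iV(u,z_i)$ is the conditional expectation of $V(u,\cdot)$ at the new $\tilde z$. So the inequalities telescope over epochs.

Divide by $wS^2$, and use~\eqref{eq:init} and $\sum_s(2s-1)^2\le\frac43S^3$. The output satisfies
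\[
\E\Delta(\tilde x)\le\frac{2d\lambda}{wS^2}+\frac{3\beta}{wS^2}+\frac L{S^2}+\frac{S(2t^2L^2+d\sigma^2)}{27L\lambda}+\frac83wS\sigma^2 .
\]
The first two terms equal $72\omega\lambda^2L/S^2$ and $27L\rho^2T^{-1-2/q}$. The fourth is at most $\epsilon/32+\epsilon/27$, because $S\le25\lambda\sqrt{\omega L/\epsilon}$. The fifth equals $2\epsilon/(27\omega\lambda)$. By~\eqref{eq:params}, each of the five terms is at most $\epsilon/8$. With~\eqref{eq:init}, we get $\E f(\tilde x)-f^*\le3\epsilon/4$.

\emph{Rounds and samples.} The total size $Y$ of the sketches in an epoch is a sum of independent variables in $[0,4d]$, and $\E Y\le4mnJ$. Hence $\E e^{Y/(4d)}\le e^{2mnJ/d}$, and $Y$ exceeds~\eqref{eq:budget} with probability at most $t/S$. Enforcing the budget therefore adds at most $tG\le\epsilon/8$ to the expected error.

Under the budget, an epoch takes at most $\lceil d/m\rceil+n+Y/m=\tO(n)$ rounds. So $R=\tO(T)$, and $T\le T_0+2dS/m$. Each device draws $S\tau+T\lceil m/p\rceil$ samples, and $S\tau\le S+dS^2\varsigma^2/(p\epsilon L)$. \qed

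\subsection{Proof of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:total}]
Take $q=\infty$ and $m=\lceil d\sqrt{\epsilon/L}\rceil$. Then $R=\tO(L/\epsilon)$ and $Rm=\tO(d\sqrt{L/\epsilon})$. The numbers $\ip a{g^{(j)}}/\|a\|$ and $\ip{v_i}{g^{(j)}}$ have absolute value at most $\sqrt d\,G$. Each device rounds them, randomly and without bias, to an adjacent multiple of $\sigma$. The server broadcasts the integer sums. By Hoeffding's lemma, this channel has noise level $\sigma$.

For function values, take $p=1$. All iterates lie in $\intr K$. For such a point $x$, a direction $a$ and a small $\delta>0$, let
\[
\partial_i=\frac{f(x+2^{-i}\delta a)-f(x)}{2^{-i}\delta},\qquad\text{so that}\qquad|\partial_i-\ip a{\nabla f(x)}|\le2^{-i-1}L\delta\|a\|^2 .
\]
Draw $i\ge1$ with probability $2^{-i}$, and return $\partial_0+2^i(\partial_i-\partial_{i-1})$. This uses at most four values, has mean $\ip a{\nabla f(x)}$, and has error at most $2L\delta\|a\|^2$. For $\delta$ small enough, we obtain a channel of noise level $\sigma$ with at most eight values per number.
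\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Let $r=\max\{1,\lceil\log_4(\mu/\epsilon)\rceil\}$ and $x^{(0)}\in K$. For $i=0,\dots,r-1$, apply Theorem~\ref{thm:main} on $K\cap\{x:\|x-x^{(i)}\|\le2^{-i}\}$ with accuracy $\mu4^{-i}/(80r)$, and call the output $x^{(i+1)}$. After rescaling, each stage takes $\tO(\kappa+\frac dm\sqrt\kappa)$ rounds.

If the current set contains a minimizer, Markov's inequality gives $f(x^{(i+1)})-f^*\le\mu4^{-i}/8$ with probability at least $1-1/(10r)$. In that event the next set contains a minimizer too. A union bound over the stages finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
We use zero-concentrated differential privacy (zCDP)~\cite{bs}. Adding $N(0,\sigma^2\Id)$ to a vector of Euclidean sensitivity $r$ is $r^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Also, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differential privacy.

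Condition on the shared seed and on all sampled losses. Since $\sum_i\ip{v_i}g^2\le d\|g\|_*^2$, the $S$ anchor queries together cost
\[
\frac{2dSG^2}{p^2\sigma^2}=\tO\Big(\frac{d^2G^2}{p^2\epsilon^2}\Big).
\]
In epoch $s$, induction on $i$ shows that $x_i$ and $y_i$ lie within $\eta_s/(\eta_s+c_s)\le4/s$ of $\tilde x$. Thus $\|g^{(j)}\|_*\le4L/s$. The sketches of that epoch cost at most $32L^2/(s^2p^2\sigma^2)$ per number, and they contain $\tO(mn)$ numbers by~\eqref{eq:budget}. Summed over $s$, the cost is
\[
\tO\Big(\frac{mnL^2}{p^2\sigma^2}\Big)=\tO\Big(\frac{mT\,dL}{p^2\epsilon}\Big)=\tO\Big(\frac{d^2L^2}{p^2\epsilon^2}\Big),
\]
because $mT=\tO(dL/\epsilon)$. Hence $\varrho=\tO(d^2G^2/(p^2\epsilon^2))$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We restate the two lower bounds that we use. Both apply to randomized methods with success probability $2/3$.

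\begin{fact}[{\cite[Theorem 2.1]{dorn}}]\label{fact:dorn}
Consider Euclidean $L$-smooth convex quadratics on $\R^k$ with a minimizer of norm at most $r$, and let $\epsilon\le Lr^2/32$. Reaching error $\epsilon$ requires at least $\frac k{4096}\min\{k,r\sqrt{L/\epsilon}\}$ exact function values.
\end{fact}

\begin{fact}[\cite{dg}]\label{fact:dg}
Fix $2\le q\le\infty$. If $d$ exceeds a suitable polynomial in $L/\epsilon$ and $\log m$, then smooth convex minimization over the $\ell_q$ ball, with $m$ local-oracle queries per round, requires $\Omega((L/\epsilon)^{q/(q+2)}/\log d)$ rounds.
\end{fact}

By Milman's quotient-of-subspace theorem (see~\cite{pisier}), there are a subspace $E$, a dimension $k\ge c_0d$ and a linear map $\Pi:E\to\R^k$ with the following properties. First, $\|\Pi x\|_2\le\|x\|$ for $x\in E$. Second, the image of $K=\{x\in E:\|x\|\le\frac12\}$ contains the centered Euclidean ball of a universal radius $r>0$.

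As in~\cite[Theorem 3.1]{dorn}, take a quadratic $\phi$ from Fact~\ref{fact:dorn} and set $f=\phi\circ\Pi$. Then $f$ is convex and $L$-smooth on the normed space $E$, and $\min_Kf=\min\phi$. Since $\phi$ is quadratic,
\[
\ip a{\nabla f(x)}=\tfrac12\big(\phi(\Pi x+\Pi a)-\phi(\Pi x-\Pi a)\big).
\]
So an $R$-round method for $f$ minimizes $\phi$ using $2Rm$ values, and Fact~\ref{fact:dorn} gives the first claim.

For $\ell_q$ with $q\ge2$, the dual space has a subspace of proportional dimension that is Euclidean up to a universal constant (Kashin's theorem and its volume-ratio extension; see~\cite{pisier}). By duality we may take $E=\R^d$. For $d\ge\sqrt{L/\epsilon}$ this gives $R\ge c_0\frac dm\sqrt{L/\epsilon}$. Directional derivatives are local queries, so Fact~\ref{fact:dg} gives the other term. The matching upper bound is Theorem~\ref{thm:main} with $\rho\le2$, followed by Markov's inequality. \qed

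\end{document}
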